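# OPTIMAL CONVERGENCE FACTORS FOR LINEAR SYSTEMS BUILT FROM SEVERAL HERMITIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems whose coefficient matrix is a linear pencil in several Hermitian matrices. The matrices range over a compact matrix convex class on which the pencil is nonsingular, and they may be applied to blocks of vectors in a prescribed periodic order. We determine the best asymptotic convergence factor of all algorithms, adaptive and randomized ones included, in exact arithmetic and in the worst case over all dimensions. It equals the slowest geometric decay supported by a periodic banded instance, and multistep iterations with periodic coefficients come arbitrarily close to it. For the linear response equation with two positive definite matrices $K$ and $M$, both applied in every step, a short recurrence suffices. When $K$ and $M$ have the same spectral bounds and the frequency is not real, we give the optimal factor in closed form, together with an iteration that attains it.

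**Key words.** convergence factor, matrix-vector complexity, matrix convex set, linear pencil, linear response problem, weighted Golub-Kahan-Lanczos algorithm

**AMS subject classifications.** 65F10, 65Y20, 15A22, 46L07

## 1. Introduction.

For one positive definite matrix with spectrum in $[a,b]$, the best worst-case convergence factor of an iterative linear solver is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=b/a$. A stationary two-step iteration attains it [7], and a tridiagonal Toeplitz matrix shows that it cannot be improved [10, 11]. For polynomial methods on other spectral sets, the factor is given by a Green function [6].

Many problems involve more than one matrix. The linear response problem leads to
$$\mathbf H=\begin{bmatrix}0&M\\K&0\end{bmatrix},\qquad K,M>0,$$
and to equations with $\mathbf H-\omega I$, which give the response at a complex frequency $\omega$ [12]. The weighted Golub-Kahan-Lanczos (wGKL) algorithms of Zhong and Xu [18] apply $K$ and $M$ alternately and build a Krylov subspace of $\mathbf H$. Those authors point out that the small positive eigenvalues of $\mathbf H$ are interior ones, and they suggest shift-and-invert as a remedy. However, an algorithm that can apply $K$ and $M$ can form every word in these two matrices, whereas the Krylov subspace uses only alternating words. This raises the question of what the best algorithm is, and what replaces the Green function when the matrices do not commute.

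We answer this question for linear systems. Theorem 2.3 gives the optimal asymptotic factor for every linear pencil, every compact matrix convex class on which it is nonsingular, and every periodic order of block products. It rests on an alternative: for each $q\in(0,1)$, either a periodic banded instance has a solution that decays like $q^t$, or a linear multistep iteration converges like $q^k$ on the whole class.

We then solve the resulting extremal problem for the linear response equation, with $K$ and $M$ both available in every step. Theorem 3.3 reduces it to the choice of two discs in the plane. Theorem 3.4 gives a closed form for nonreal $\omega$ when $K$ and $M$ have spectra in the same interval. All results concern exact arithmetic and the worst case over all dimensions.

The closest earlier results are the following.

- Lower bounds against randomized algorithms for one matrix are proved by Dereziński, Epperly, and Meyer [4], building on the block Krylov reduction of Chewi et al. [3]. Our treatment of adaptivity uses the same idea of rotational invariance.
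- For bilinearly coupled saddle point problems, which include the linear response equation at imaginary $\omega$, the optimal order of the complexity is known [8, 17]. The lower bounds there use particular banded instances.
- Convex synthesis and Nevanlinna-Pick interpolation are used to design gradient methods in [9, 13, 15]. Iterations for feedback-type equations under a phase condition are studied in [16].
- For commuting variables, inscribed ellipses govern the extremal function of a convex body [2]. Corollary 2.4 is a noncommutative counterpart. Noncommutative extremal functions are considered in [1], and the invertibility of pencils on noncommutative balls in [14].

To our knowledge, the exact optimal factor was known neither for general classes nor for the linear response equation.

Section 2 contains the general theorem, and Section 3 its application to the linear response problem. Section 4 compares the result with the wGKL and conjugate gradient (CG) methods. Conclusions are given in Section 5.

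Throughout, $\|\cdot\|$ is the 2-norm, $e_j$ is the $j$th coordinate vector, and $A\ge0$ means that $A$ is positive semidefinite. We write $\operatorname{Re}A=(A+A^*)/2$ and $\langle A,B\rangle=\operatorname{tr}(AB^T)$. A vector in $\mathbb C^d\otimes\mathbb C^n$ has $d$ *components* in $\mathbb C^n$. If they are the columns of $B$, the vector is denoted by $\operatorname{vec}B$. Thus
$$(A\otimes X)\operatorname{vec}B=\operatorname{vec}(XBA^T),\qquad (\operatorname{vec}B)^*(A\otimes X)\operatorname{vec}B=\langle A,B^*XB\rangle. \tag{1.1}$$
The Green function of an interval is
$$G_{[a,b]}(z)=\operatorname{arccosh}\frac{|z-a|+|z-b|}{b-a}.$$

## 2. Optimal convergence factors.

### 2.1. The main theorem.

Let $\mathcal C$ be a nonempty class of tuples $X=(X_1,\dots,X_p)$ of Hermitian matrices of a common but arbitrary order $n$. We assume that $\mathcal C$ is *compact and matrix convex*. This means that its members are uniformly bounded, those of each order form a closed set, and $\mathcal C$ is closed under direct sums and under compressions $X\mapsto V^*XV$ with $V^*V=I$. Spectral bounds $a_iI\le X_i\le b_iI$ define such a class, and further linear matrix inequalities, such as $X_1\le X_2$, may be added.

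Set $X_0=I$. For given $A_0,\dots,A_p\in\mathbb C^{d\times d}$, we consider
$$L(X)u=f,\qquad L(X)=\sum_{i=0}^pA_i\otimes X_i, \tag{2.1}$$
and we assume that $L(X)$ is nonsingular for all $X\in\mathcal C$. Part (b) of the next lemma is a form of the bipolar theorem of Effros and Winkler [5].

**LEMMA 2.1.** *(a) The matrices $L(X)^{-1}$, $X\in\mathcal C$, are uniformly bounded.*

*(b) Let $Y^0,\dots,Y^p$ be Hermitian of order $m$. Suppose that $\sum_i\langle\Lambda^i,Y^i\rangle\ge0$ for all Hermitian $\Lambda^0,\dots,\Lambda^p$ such that $\sum_i\Lambda^i\otimes X_i\ge0$ on $\mathcal C$. Then $Y^i=R^*X_iR$, $0\le i\le p$, for some $X\in\mathcal C$ and some matrix $R$.*

*Proof.* (a) A nonzero vector $u$ can be written as $(I\otimes V)u'$, where $V$ has at most $d$ orthonormal columns. Then $\|L(X)u\|\ge\|L(V^*XV)u'\|$. The claim follows because the members of $\mathcal C$ of order at most $d$ form a compact set.

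(b) The tuples $(R^*X_iR)_{i=0}^p$ form a convex cone, by taking direct sums. The cone is closed, because compression lets us take $X$ of order at most $m$, and $R^*X_0R$ controls $\|R\|$. By (1.1), the tuples $(\Lambda^i)$ in the statement form its dual cone. A closed convex cone equals its bidual. ∎

A *schedule* is a sequence of sets $I_t\subset\{1,\dots,p\}$, $t\in\mathbb Z$, with period $P$, in which every index occurs. An *algorithm* knows $L$, $\mathcal C$, and $f$. In step $t=1,\dots,k$, it chooses at most $\ell$ vectors $v\in\mathbb C^n$ and receives $X_iv$ for $i\in I_t$. It then returns an approximation to $u$. Its choices may be arbitrary measurable functions of the earlier answers and of a random seed.

The order of products in wGKL corresponds to $p=P=2$, with $I_t$ alternating between $\{1\}$ and $\{2\}$. The *full schedule* has $P=1$ and $I_t=\{1,\dots,p\}$. Define
$$\tau_0(t)=t,\qquad \tau_i(t)=\min\{s>t:\ i\in I_s\},\quad 1\le i\le p.$$
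A vector formed after step $t$ can first be multiplied by $X_i$ in step $\tau_i(t)$. Each $\tau_i$ is nondecreasing, and $\tau_i(t)\le t+P$.

A *chain* is a tuple of doubly infinite Hermitian block matrices $T^i=(T^i_{st})_{s,t\in\mathbb Z}$, with $T^0=I$ and with $P$-periodic block sizes $r_t\ge0$, such that
$$T^i_{s+P,t+P}=T^i_{st},\qquad T^i_{st}=0\quad\text{for } s>\tau_i(t),$$
and every nonempty finite principal section of $(T^1,\dots,T^p)$ belongs to $\mathcal C$. We call the index $t$ a *level*. A number $q\in(0,1)$ is a *decay factor* if there are a chain and a $P$-periodic sequence $\xi_t\in\mathbb C^d\otimes\mathbb C^{r_t}$, not identically zero, such that
$$\sum_t\sum_{i=0}^p(A_i\otimes T^i_{st})\,q^t\xi_t=0\qquad\text{for all }s. \tag{2.2}$$
Let $q_*$ be the supremum of the decay factors, with $q_*=0$ if there are none.

**LEMMA 2.2.** *In (2.2) one may assume $r_t\le d$. Moreover, $q_*<1$, and $q_*$ is a decay factor if it is positive.*

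*Proof.* Compressing level $t$ to the span of the components of $\xi_t$ preserves (2.2) and gives $r_t\le d$. Normalize so that $\sum_{t=1}^P\|\xi_t\|^2=1$. If $q_*>0$, compactness gives a chain and a nonzero sequence satisfying (2.2) with $q=q_*$.

Suppose that $q_*=1$. Restrict the chain and the sequence to $j$ periods, obtaining $T\in\mathcal C$ and a vector $v$. Then $\|v\|=\sqrt j$, while $\|L(T)v\|$ is bounded independently of $j$, since only the rows near the two ends are nonzero. This contradicts Lemma 2.1(a). ∎

Thus $q_*$ is defined by an extremal problem whose size does not depend on $n$.

**THEOREM 2.3.** *Let $\mathcal C$ be compact and matrix convex, let $L$ be nonsingular on $\mathcal C$, and fix a schedule of period $P$.*

*(a) For all $k$, $\ell$, and $\varepsilon\in(0,1)$, there are an order $n$ and a random pair $(X,f)$, with $X\in\mathcal C$ of order $n$ and $f\neq0$, for which the output $\hat u$ of every algorithm with $k$ steps and at most $\ell$ vectors per step satisfies*
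$$\|\hat u-u\|\ge(1-\varepsilon)\,q_*^{\,k+2P-1}\|u\|$$
*with probability at least $1-\varepsilon$.*

*(b) For every $q\in(q_*,1)$, there is a linear multistep iteration with $P$-periodic coefficients and at most $Pd$ vectors per step whose iterates satisfy*
$$\|u_k-u\|\le Cq^k\|u\|$$
*for all $k\ge0$, $X\in\mathcal C$, and $f$. Its coefficients, its recurrence length, and $C$ depend only on $L$, $\mathcal C$, the schedule, and $q$.*

### 2.2. The lower bound.

*Proof of Theorem 2.3(a).* We may assume $q:=q_*>0$. Take a chain satisfying (2.2), and let $T$ be its section on the levels $-P<t\le t_1$. Put $\bar u=(q^t\xi_t)_{-P<t\le t_1}$.

The vector $L(T)\bar u$ vanishes on the levels $0<s\le t_1-P$, and its part on higher levels is $O(q^{t_1})$. Let $f'$ be its part on the levels $s\le0$, and let $u'=L(T)^{-1}f'$. By Lemma 2.1(a), $u'=\bar u+O(q^{t_1})$. If $k'$ is the least multiple of $P$ with $k'\ge k$, periodicity gives
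$$\sum_{t>k'}q^{2t}\|\xi_t\|^2=q^{2(k'+P)}\sum_{t>-P}q^{2t}\|\xi_t\|^2 .$$
Hence we can fix $t_1$ so large that $u'\ne0$ and its part $u'_{>k}$ on the levels above $k$ satisfies
$$\|u'_{>k}\|\ge(1-\varepsilon/2)\,q^{k+2P-1}\|u'\|. \tag{2.3}$$

Let $\nu$ be the order of $T$, and let $\mathcal F_t\subset\mathbb C^\nu$ be the span of the levels up to $t$. The components of $f'$ lie in $\mathcal F_0$, and
$$T^i\mathcal F_{t-1}\subset\mathcal F_t\qquad\text{for }i\in I_t. \tag{2.4}$$
For a large integer $m$ and a Haar distributed unitary matrix $U$ of order $n=\nu m$, set
$$X_i=U(T^i\otimes I_m)U^*,\qquad f=(I_d\otimes U)(f'\otimes e_1).$$
Then $X\in\mathcal C$ and $u=(I_d\otimes U)(u'\otimes e_1)$.

Fix the seed of the algorithm. We may assume that it submits exactly $\ell$ vectors per step. Regard the $d$ components of $\hat u$ as unanswered queries in step $k+1$. This gives queries $v_1,\dots,v_Q$, where $Q=k\ell+d$.

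We generate $U$ gradually, together with independent standard Gaussian vectors $g_1,\dots,g_Q\in\mathbb C^\nu\otimes\mathbb C^m$. Let $\mathcal G_j\subset\mathbb C^m$ be the span of the components of $g_1,\dots,g_j$, and put
$$\mathcal S(t,j)=\mathcal F_t\otimes e_1+\mathbb C^\nu\otimes\mathcal G_j .$$
We maintain the following invariant. Before query $j$ of step $t$, the matrix $U$ has been drawn on $\mathcal S=\mathcal S(t-1,j-1)$, and this restriction determines all data received by the algorithm. Conditionally on everything drawn so far, $U$ is uniformly distributed among the unitary extensions of the restriction. The invariant holds initially once $U$ is drawn on $\mathcal F_0\otimes e_1$.

Write $v_j=v'+v''$ with $v'\in U\mathcal S$ and $v''\perp U\mathcal S$. If $v''\ne0$, then $U^*v''$ is conditionally uniform on the sphere of radius $\|v''\|$ in $\mathcal S^\perp$. We realize it as the rescaled projection of the fresh vector $g_j$ onto $\mathcal S^\perp$. In either case, $U^*v_j\in\mathcal S(t-1,j)$. We then draw $U$ on the rest of $\mathcal S(t-1,j)$ from its conditional distribution. After the last query of step $t$, we also draw it on $\mathcal S(t,j)$. By (2.4), this determines the answers of step $t$, so the invariant is preserved.

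At the end, the components of $(I_d\otimes U^*)\hat u$ lie in $\mathcal S(k,Q)$. This space is orthogonal to $\mathcal F_k^\perp\otimes\mathcal G_Q^\perp$. Projecting the error onto the latter space gives
$$\|\hat u-u\|\ge\|u'_{>k}\|\operatorname{dist}(e_1,\mathcal G_Q).$$
The subspace $\mathcal G_Q$ has a unitarily invariant distribution and dimension at most $\nu Q$. Hence the expectation of $1-\operatorname{dist}(e_1,\mathcal G_Q)^2$ is at most $\nu Q/m$. For large $m$, Markov's inequality and (2.3) give the assertion. ∎

### 2.3. The upper bound.

A *scheme* is a family of $d\times d$ matrices $\Phi^i_{st}$, $0\le i\le p$, that has finite bandwidth in $(s,t)$, is invariant under $(s,t)\mapsto(s+P,t+P)$, and satisfies
$$\Phi^i_{st}=0\quad\text{for }s<\tau_i(t),\qquad \sum_t\Phi^i_{st}=N_sA_i, \tag{2.5}$$
for some $P$-periodic matrices $N_s$. The schemes form a complex vector space. With $\Phi_{st}(X)=\sum_i\Phi^i_{st}\otimes X_i$, a scheme with nonsingular blocks $\Phi^0_{ss}$ defines the following iteration.

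**ALGORITHM 1.**

Set $u_t=0$ for $t<0$.

For $s=0,1,2,\dots$

$\qquad u_s=(\Phi^0_{ss}\otimes I)^{-1}\big((N_s\otimes I)f-\sum_{t<s}\Phi_{st}(X)u_t\big)$

End

By (2.5), the product of $X_i$ with the components of $u_t$ is not needed before step $\tau_i(t)$, and we compute it in that step. So $u_s$ is available after $s$ steps, each involving at most $Pd$ vectors.

*Proof of Theorem 2.3(b).* Let $\mathcal V$ be the real vector space of banded periodic families $\Psi=(\Psi^i_{st})$ with $\Psi^i_{ts}=(\Psi^i_{st})^*$. Write $\Psi\ge0$ if the bounded operator $(\Psi_{st}(X))_{s,t\in\mathbb Z}$ is positive semidefinite for every $X\in\mathcal C$. Let $\mathbf I\in\mathcal V$ be the family with $\Psi^0_{ss}=I$ and all other blocks zero. For a scheme $\Phi$, let $\Phi_q\in\mathcal V$ be the Hermitian part of $(q^{t-s}\Phi^i_{st})$. We claim that
$$\Phi_q\ge\mathbf I\quad\text{for some scheme }\Phi. \tag{2.6}$$

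We first show that (2.6) suffices. It gives $\operatorname{Re}\Phi^0_{ss}\ge I$, so Algorithm 1 is well defined. Put $\tilde u_t=u_t-u$ for all $t\in\mathbb Z$. By (2.5),
$$\sum_t\Phi_{st}(X)\tilde u_t=\begin{cases}0,&s\ge0,\\-(N_s\otimes I)f,&s<0.\end{cases}$$
Apply (2.6) to the square summable sequence that equals $q^{-t}\tilde u_t$ for $t\le k$ and vanishes for $t>k$. Since $\Phi$ is lower triangular, we obtain
$$\sum_{t\le k}q^{-2t}\|\tilde u_t\|^2\le\operatorname{Re}\sum_{s<0}q^{-2s}u^*(N_s\otimes I)L(X)u\le C^2\|u\|^2,$$
which implies the desired bound.

It remains to prove (2.6). We suppose that it fails and show that $q$ is a decay factor, contrary to $q>q_*$.

*Step 1: a separating functional.* Since $\mathcal C$ is bounded,
$$\pi(\Psi)=\inf\{c\in\mathbb R:\ c\mathbf I-\Psi\ge0\}$$
is a finite sublinear functional on $\mathcal V$. The failure of (2.6) implies that $c\mathbf I+\Phi_q\mapsto c$ is well defined and dominated by $\pi$. Indeed, if $c'\mathbf I\ge c\mathbf I+\Phi_q$ with $c'<c$, then $-\Phi/(c-c')$ satisfies (2.6).

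The Hahn-Banach theorem gives a linear functional $\mu\le\pi$ on $\mathcal V$ with $\mu(\mathbf I)=1$ and $\mu(\Phi_q)=0$ for all schemes. It is nonnegative on every $\Psi\ge0$. We can write it as
$$\mu(\Psi)=\sum_{i=0}^p\sum_{s=1}^P\sum_t\langle\Psi^i_{st},Y^i_{st}\rangle$$
with a periodic Hermitian family $Y$, which need not be banded.

Let $J\subset\mathbb Z$ be a finite interval. Take a Hermitian block pencil $(\Lambda^i)$, indexed by $J\times J$, that is positive semidefinite on $\mathcal C$. The sum $\Psi$ of its translates by multiples of $P$ satisfies $\Psi\ge0$, and
$$0\le\mu(\Psi)=\sum_i\sum_{s,t\in J}\langle\Lambda^i_{st},Y^i_{st}\rangle.$$
By Lemma 2.1(b), there are $X\in\mathcal C$ and matrices $R_t$, depending on $J$, such that
$$Y^i_{st}=R_s^*X_iR_t,\qquad s,t\in J. \tag{2.7}$$
Since $\|R_t\|^2=\|Y^0_{tt}\|$ is periodic, the blocks $Y^i_{st}$ are uniformly bounded.

*Step 2: the linear relations.* Put $Z^i_{st}=q^{s+t}Y^i_{st}$. The rows $s=1,\dots,P$ of a scheme can be chosen independently and multiplied by complex scalars. Thus $\mu(\Phi_q)=0$ gives
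$$\sum_{i,t}\langle\Phi^i_{st},Z^i_{st}\rangle=0$$
for every $s$ and every scheme. Taking $N_s=0$ and two opposite nonzero blocks in row $s$, we find matrices $F^i_s$ such that
$$Z^i_{st}=F^i_s\qquad\text{whenever }\tau_i(t)\le s. \tag{2.8}$$
Taking $N_s$ arbitrary then gives
$$\sum_iF^i_sA_i^T=0. \tag{2.9}$$

*Step 3: differences.* Define the Hermitian family
$$D^i_{st}=Z^i_{s-1,t-1}-Z^i_{s-1,t}-Z^i_{s,t-1}+Z^i_{st}.$$
It satisfies $D^i_{s+P,t+P}=q^{2P}D^i_{st}$. If $s>\tau_i(t)$, then $\tau_i(t-1)\le\tau_i(t)\le s-1$, and (2.8) gives $D^i_{st}=0$. In particular, $D^0$ is block diagonal.

For fixed $s$, the block $Z^i_{st}$ tends to zero as $t\to+\infty$ and equals $F^i_s$ for all sufficiently negative $t$. Telescoping gives
$$\sum_tD^i_{st}=F^i_{s-1}-F^i_s. \tag{2.10}$$
The sequence $F^0_s=q^{2s}Y^0_{ss}$ tends to zero as $s\to+\infty$, and it is not identically zero because $\mu(\mathbf I)=1$. Hence $D^0\ne0$.

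*Step 4: the chain.* By (2.7), on every finite interval we have
$$D^i_{st}=E_s^*X_iE_t,\qquad E_t=q^{t-1}R_{t-1}-q^tR_t.$$
Factor $D^0_{tt}=q^{2t}B_t^*B_t$, where $B_t\in\mathbb C^{r_t\times d}$ has full row rank and is $P$-periodic. Then $E_t=q^tV_tB_t$ with isometries $V_t$. Their ranges are mutually orthogonal because $D^0$ is block diagonal. Therefore
$$D^i_{st}=q^{s+t}B_s^*T^i_{st}B_t,\qquad T^i_{st}=V_s^*X_iV_t .$$
The first equation determines $T^i_{st}$ independently of the interval, and it shows that $T$ is periodic and has the required zero blocks. The second shows that the finite sections of $T$ belong to $\mathcal C$. So $T$ is a chain.

By (2.9) and (2.10),
$$B_s^*\sum_{t}\sum_iq^t\,T^i_{st}B_tA_i^T=0 .$$
Since $B_s^*$ is injective, (1.1) gives (2.2) with $\xi_t=\operatorname{vec}B_t$. This sequence is nonzero because $D^0\neq0$. Thus $q$ is a decay factor, and (2.6) follows. ∎

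### 2.4. The full schedule.

An *ellipse in $\mathcal C$* is a tuple of Laurent polynomials
$$X_i(\zeta)=C_i+\zeta W_i+\zeta^{-1}W_i^*,\qquad C_i=C_i^*,\quad 1\le i\le p,$$
such that $X(\zeta)\in\mathcal C$ whenever $|\zeta|=1$.

**COROLLARY 2.4.** *For the full schedule, $q_*$ is the largest modulus of a point $\zeta$, $0<|\zeta|<1$, at which $L(X(\zeta))$ is singular for some ellipse in $\mathcal C$, and $q_*=0$ if there is no such point. Moreover, let $\mathcal E_k$ be the error of best uniform approximation of $L(X)^{-1}$ on $\mathcal C$ by noncommutative polynomials of degree at most $k$ with $d\times d$ coefficients. Then $\mathcal E_k^{1/k}\to q_*$.*

*Proof.* Chains are now block tridiagonal Toeplitz tuples, with diagonal blocks $C_i$ and superdiagonal blocks $W_i$. If $X(\zeta)$ is an ellipse, each finite section is a compression of a block circulant tuple. That tuple is unitarily similar to a direct sum of values $X(\zeta)$ at roots of unity, so the section belongs to $\mathcal C$.

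Conversely, for $|\zeta|=1$, compress the section of a chain with $j$ levels by the block column $j^{-1/2}(\zeta^tI)_{t=1}^j$. The result tends to $X(\zeta)$ as $j\to\infty$. Thus chains correspond to ellipses.

Equation (2.2) reads $L(X(q))\xi=0$, and multiplying all $W_i$ by one unimodular number rotates $\zeta$. This proves the first claim.

The iterate $u_k$ of Algorithm 1 is a polynomial of degree at most $k$ applied to $f$. Every such polynomial can be applied in $k$ steps with sufficiently large blocks. The second claim therefore follows from Theorem 2.3 and the uniform bounds on $L(X)$ and $L(X)^{-1}$. ∎

**REMARK 2.5.** If $\mathcal C$ is closed under entrywise conjugation, the matrices in Theorem 2.3(a) can be taken real symmetric, with $f$ complex. Replace the chain by $T\oplus\overline T$, which becomes real after a unitary change of basis in each level. Then use a Haar orthogonal $U$ and real Gaussian vectors, and split each query into its real and imaginary parts.

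## 3. Application to the linear response problem.

Let $0<a_K<b_K$ and $0<a_M<b_M$. We consider
$$\begin{bmatrix}K&-\omega I\\-\omega I&M\end{bmatrix}\begin{bmatrix}y\\x\end{bmatrix}=\begin{bmatrix}f_1\\f_2\end{bmatrix},\qquad a_KI\le K\le b_KI,\quad a_MI\le M\le b_MI. \tag{3.1}$$
The coefficient matrix is $\mathbf H-\omega I$ with its block rows interchanged. We assume that $\omega\ne0$ and $\omega^2\notin[a_Ka_M,b_Kb_M]$, so it is nonsingular on the class.

In this section we use the full schedule. One product with $\mathbf H$ is then an example of a step. We call $g_*=-\log q_*$ the *optimal rate*.

### 3.1. A short recurrence.

Consider Hermitian forms
$$h(\xi,\eta)=\gamma\|\xi\|^2+2\operatorname{Re}(\beta\,\xi^*\eta)-\alpha\|\eta\|^2,\qquad \alpha,\gamma\in\mathbb R,\quad\beta\in\mathbb C.$$
Write $h(z)=h(1,z)$ and $\Delta=|\beta|^2+\alpha\gamma$. We call $h$ *admissible* for $[a,b]$ if $\alpha\ge0$, $\Delta>0$, and $h(a),h(b)>0$. The set $\{z:h(z)>0\}$ is then a disc or a half-plane containing $[a,b]$. Define $g(h)>0$ by
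$$\sinh^2g(h)=\frac{h(a)h(b)}{\Delta\,(b-a)^2}. \tag{3.2}$$

**LEMMA 3.1.** *Let $h$ be admissible for $[a,b]$, and let $q=e^{-g(h)}$. There is a Möbius map $\phi(\zeta)=\lambda+\mu\zeta/(1-\nu\zeta)$, with $|\nu|\le1$, from the unit disc onto $\{h>0\}$ such that $\phi(-q)=a$ and $\phi(q)=b$. For all vectors $\xi$ and $w$,*
$$h(\xi,\lambda\xi+\mu w)=h(\lambda)\big(\|\xi+\nu w\|^2-\|w\|^2\big). \tag{3.3}$$

*Proof.* Choose a Möbius map from the unit disc onto $\{h>0\}$. After composing it with an automorphism of the disc, we may assume that the preimages of $a$ and $b$ are $-q'$ and $q'$, with $0<q'<1$. The map has no pole in the disc, so it has the stated form.

The right side of (3.2) is invariant under a simultaneous Möbius change of $h$, $a$, and $b$. For the form $1-|\zeta|^2$ and the points $\pm q'$, it equals $((1-q'^2)/(2q'))^2$. Hence $q'=q$.

For scalars, the left side of (3.3) is a Hermitian form in $(\xi+\nu w,w)$. It vanishes when these two numbers have equal modulus, because $\phi(w/(\xi+\nu w))=(\lambda\xi+\mu w)/\xi$. It is therefore a multiple of $|\xi+\nu w|^2-|w|^2$, and setting $w=0$ gives the factor. The vector identity follows by summing over coordinates. ∎

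Two forms $h_K$ and $h_M$, admissible for $[a_K,b_K]$ and $[a_M,b_M]$, respectively, are a *separating pair* if
$$h_K(y,\omega x)+h_M(x,\omega y)\le0\qquad\text{for all }x,y\in\mathbb C. \tag{3.4}$$
The inequality then holds for vectors as well. Given such a pair, take $q_K,\lambda_K,\mu_K,\nu_K$ and $q_M,\lambda_M,\mu_M,\nu_M$ from Lemma 3.1.

**ALGORITHM 2.**

Set $w_+=w_-=v_+=v_-=0$.

For $k=0,1,2,\dots$

$\qquad z_K=\big(K(w_+-w_-)+b_Kw_--a_Kw_+\big)/(b_K-a_K)$

$\qquad z_M=\big(M(v_+-v_-)+b_Mv_--a_Mv_+\big)/(b_M-a_M)$

$\qquad$ Solve $\ \lambda_Ky_k-\omega x_k=f_1-\mu_Kz_K,\quad \lambda_Mx_k-\omega y_k=f_2-\mu_Mz_M$

$\qquad w_\pm=\pm q_K(y_k+\nu_Kw_\pm)$

$\qquad v_\pm=\pm q_M(x_k+\nu_Mv_\pm)$

End

Each pass with $k\ge1$ multiplies one vector by $K$ and one by $M$, and four vectors are carried to the next pass. The system to be solved has a scalar $2\times2$ coefficient matrix. It is nonsingular, since by (3.4) a null vector would satisfy $h_K(\lambda_K)|y|^2+h_M(\lambda_M)|x|^2\le0$.

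**THEOREM 3.2.** *For a separating pair, the iterates $u_k=(y_k;x_k)$ of Algorithm 2 satisfy*
$$\|u_k-u\|\le C\max(q_K,q_M)^k\|u\|$$
*for every system (3.1). The constant $C$ depends only on the pair, the intervals, and $\omega$.*

*Proof.* We first treat the quantities associated with $K$ and omit the subscript. The matrices
$$\Pi_+=\frac{K-aI}{b-a},\qquad \Pi_-=\frac{bI-K}{b-a}$$
are positive semidefinite, their sum is $I$, and $z_K=\Pi_+w_++\Pi_-w_-$.

Let $u=(y;x)$ be the solution, and put $w_\pm^\circ=\pm qy/(1\mp q\nu)$. Then $\lambda y+\mu w^\circ_\pm=\phi(\pm q)y$, and so
$$\lambda y+\mu(\Pi_+w_+^\circ+\Pi_-w_-^\circ)=(b\Pi_++a\Pi_-)y=Ky.$$
Together with the analogous vectors $v^\circ_\pm$, this gives a fixed point of the algorithm.

Denote deviations from the fixed point in pass $k$ by tildes, and set
$$V_{K,k}=h(\lambda)\sum_\pm\tilde w_\pm^*\Pi_\pm\tilde w_\pm,\qquad \eta_\pm=\lambda\tilde y_k+\mu\tilde w_\pm .$$
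The first equation in the solve gives $\omega\tilde x_k=\sum_\pm\Pi_\pm\eta_\pm$. We have $\|\sum_\pm\Pi_\pm\eta_\pm\|^2\le\sum_\pm\eta_\pm^*\Pi_\pm\eta_\pm$. Since $\alpha\ge0$, identity (3.3) yields
$$h_K(\tilde y_k,\omega\tilde x_k)\ge\sum_\pm h_K\big(\Pi_\pm^{1/2}\tilde y_k,\Pi_\pm^{1/2}\eta_\pm\big)=q_K^{-2}V_{K,k+1}-V_{K,k}.$$
Adding the corresponding inequality for $M$ and using (3.4), we obtain
$$q_K^{-2}V_{K,k+1}+q_M^{-2}V_{M,k+1}\le V_{K,k}+V_{M,k}.$$
So the sum $V_{K,k}+V_{M,k}$ contracts by at least the factor $\max(q_K,q_M)^2$ in each pass. Initially it is at most a constant times $\|u\|^2$. Finally, $\|\tilde z_K\|^2\le V_{K,k}/h_K(\lambda_K)$, and likewise for $M$. The $2\times2$ solve therefore bounds $\|u_k-u\|^2$ by a constant times this sum. ∎

The next theorem shows that neither larger blocks nor longer recurrences give a better rate.

**THEOREM 3.3.** *For (3.1) with the full schedule,*
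$$g_*=\sup\ \min\{g(h_K),g(h_M)\},$$
*where the supremum is taken over all separating pairs.*

*Proof.* Theorems 2.3(a) and 3.2 show that the supremum is at most $g_*$. For the converse, fix $q\in(q_*,1)$.

Let $\mathcal Z_K$ be the set of values at $\zeta=q$ of all ellipses in the class $a_KI\le K\le b_KI$. It is closed under direct sums and compressions, it is compact in each order, and it contains the scalars $a_K$ and $b_K$. Define $\mathcal Z_M$ likewise.

Let $\mathcal Q_K$ be the set of Gram matrices of pairs $(y,x)$ with $\|y\|^2+\|x\|^2=1$ and $Zy=\omega x$ for some $Z\in\mathcal Z_K$. Define $\mathcal Q_M$ by the relation $Zx=\omega y$, $Z\in\mathcal Z_M$. Both sets are nonempty, and they are convex by taking direct sums. Each of their elements is realized in order two, by compression or padding, so they are compact.

The two sets are disjoint. Otherwise a unitary change of basis would identify two realizing pairs, and the pencil (3.1) would be singular at $\zeta=q$ on some ellipse. This is excluded by Corollary 2.4.

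All these Gram matrices have trace one, so there is a Hermitian form $F(y,x)$ that is positive on $\mathcal Q_K$ and negative on $\mathcal Q_M$. Define
$$h_K(y,\omega x)=F(y,x)=-h_M(x,\omega y).$$
Then (3.4) holds, and both forms are indefinite, so $\Delta>0$. Omitting subscripts, each form satisfies
$$h(\xi,Z\xi)>0\qquad\text{for all }Z\in\mathcal Z,\ \xi\ne0. \tag{3.5}$$

Suppose that $\alpha<0$. Then $h(z)$ is strictly convex and has a negative minimum on $\mathbb C$. Let $z_0$ minimize it on the compact convex set of scalars in $\mathcal Z$, and put
$$h'(\xi,\eta)=h(\xi,\eta)+\alpha\|\eta-z_0\xi\|^2\le h(\xi,\eta).$$
The function $h'(z)$ is the linearization of $h(z)$ at $z_0$. It is nonconstant, and it is at least $h(z_0)>0$ on the scalars in $\mathcal Z$. Since $h'(\xi,Z\xi)=h'(\xi^*Z\xi)$ for unit vectors $\xi$, the form $h'$ satisfies (3.5). Replacing $h$ by $h'$ also preserves (3.4). We may therefore assume $\alpha\ge0$, and then (3.5) shows that $h$ is admissible.

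Finally, apply (3.5) to
$$Z=\frac{a+b}2I+\frac{b-a}2\begin{bmatrix}0&q\\q^{-1}&0\end{bmatrix}\in\mathcal Z .$$
Its eigenvectors are $(q,\pm1)^T$, with eigenvalues $b$ and $a$. In this basis, the form $h(\xi,Z\xi)$ has diagonal entries $(1+q^2)h(b)$ and $(1+q^2)h(a)$. The squared modulus of its off-diagonal entry is $(1-q^2)^2\big(h(a)h(b)+\Delta(b-a)^2\big)$. Positivity of the determinant gives
$$4q^2h(a)h(b)>(1-q^2)^2\Delta(b-a)^2,$$
that is, $g(h)>-\log q$. Letting $q$ decrease to $q_*$ completes the proof. ∎

### 3.2. The optimal rate in closed form.

Suppose now that both intervals equal $[a,b]$. Whenever $b_K/a_K=b_M/a_M$, this can be arranged by a scaling $(K,M)\mapsto(tK,M/t)$. The rate is unchanged under $\omega\mapsto-\omega$ and $\omega\mapsto\bar\omega$, so it suffices to consider the first quadrant.

**THEOREM 3.4.** *Let $a_K=a_M=a$ and $b_K=b_M=b$. Let $\omega=re^{\mathrm i\theta}$ with $r>0$ and $0<\theta\le\pi/2$, and put $r_0=2ab\cos\theta/(a+b)$. For the full schedule,*
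$$g_*=\begin{cases}G_{[a,b]}(\omega),&r\le r_0,\\[2mm] \operatorname{arcsinh}\dfrac{2\sqrt{ab}\,\sin\theta}{b-a},&r_0\le r\le\sqrt{ab},\\[3mm] G_{[-1,1]}\Big(\dfrac{\omega-ab/\omega}{b-a}\Big),&r\ge\sqrt{ab}.\end{cases} \tag{3.6}$$
*With the forms given in the proof, Algorithm 2 satisfies $\|u_k-u\|\le Ce^{-kg_*}\|u\|$, where $C$ depends only on $a$, $b$, and $\omega$. Hence its worst-case relative error after $k$ steps is optimal up to a factor independent of $k$.*

*Proof.* Let $g$ denote the right side of (3.6). In each case we give a separating pair $h_K=h_M=h$ with $g(h)=g$, and an ellipse on which the pencil is singular at a point with $|\zeta|=e^{-g}$. The assertions then follow from Theorem 2.3(a), Corollary 2.4, and Theorem 3.2.

For the pairs, note that
$$h(y,\omega x)+h(x,\omega y)=\tfrac12h(\omega)|y+x|^2+\tfrac12h(-\omega)|y-x|^2 .$$
So (3.4) holds as soon as $h(\pm\omega)\le0$.

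For the ellipses, put $c=(a+b)/2$, $\rho=(b-a)/2$, $\chi=(\zeta+\zeta^{-1})/2$, and $s=(\zeta-\zeta^{-1})/(2\mathrm i)$. For a complex $\delta$ with $|\delta|\le1$ and a real $\varphi$, set
$$K(\zeta)=cI+\rho\begin{bmatrix}\chi&\bar\delta s\\\delta s&-\chi\end{bmatrix},\qquad \Sigma=\begin{bmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{bmatrix},\qquad M(\zeta)=\Sigma K(\zeta)\Sigma .$$
This is an ellipse in the class. If $K(\zeta)y=\omega\Sigma y$ with $y\neq0$, then $(y;\Sigma y)$ is a null vector of the pencil. Recall that for $z\notin[a,b]$, the equation $c+\rho\chi=z$ has a root with $|\zeta|=\exp(-G_{[a,b]}(z))$.

We also need some plane geometry. Let $\psi(z)=|z-a|+|z-b|$. On the line $e^{\mathrm i\theta}\mathbb R$, this convex function is smallest where the line meets the segment from the reflected point $ae^{2\mathrm i\theta}$ to $b$. That point is $z_0=r_0e^{\mathrm i\theta}$, and it divides the segment in the ratio $a:b$. Consequently,
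$$\psi(z_0)^2=(b-a)^2+4ab\sin^2\theta,\qquad |z_0-a|\,|z_0-b|=ab-r_0^2. \tag{3.7}$$

*Case 1: $r\le r_0$.* Consider the tangent at $\omega$ to the curve $\psi(z)=\psi(\omega)$, which has foci $a$ and $b$. Let $h(z)$ be twice the signed distance to this tangent, positive on the side of the foci. Then $\alpha=0$, $\Delta=1$, and $h(\omega)=0$. Since $r\le r_0$, the derivative of $\psi$ at $\omega$ in the direction $\omega$ is nonpositive, and hence $h(-\omega)\le0$.

The product of the distances from the foci to a tangent is the square of the semiminor axis, which is $\rho^2\sinh^2G_{[a,b]}(\omega)$. By (3.2), $g(h)=g$.

For the ellipse, take $\delta=\varphi=0$, $y=e_1$, and $c+\rho\chi=\omega$.

*Case 2: $r_0\le r\le\sqrt{ab}$.* Take $h(z)=2\operatorname{Im}(\omega\bar z)$. Then $h(\pm\omega)=0$, $\Delta=r^2$, and $h(t)=2tr\sin\theta$ for real $t$. Hence $g(h)=g$.

For the ellipse, choose $\zeta$ in the unit disc with $c+\rho\chi=z_0$. By (3.7), $|\zeta|=e^{-g}$. Take
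$$\cos\varphi=\frac{r_0}r,\qquad \delta=\frac{\omega\sin\varphi}{\rho s}.$$
Since $\rho^2s^2=(z_0-a)(b-z_0)$, relation (3.7) gives $|\delta|^2=(r^2-r_0^2)/(ab-r_0^2)\le1$. By construction, $K(\zeta)e_1=\omega\Sigma e_1$.

*Case 3: $r\ge\sqrt{ab}$.* Put $\sigma=(\omega-ab/\omega)/(b-a)$, which is not real. For $t\in\{a,b\}$, let
$$v_t=(\omega-t)(\bar\omega+t)=r^2-t^2+2\mathrm i\,tr\sin\theta,\qquad \vartheta_t=\arg v_t\in(0,\pi).$$
We have
$$\cot\vartheta_a+\cot\vartheta_b=\frac{(a+b)(r^2-ab)}{2abr\sin\theta}\ge0,$$
so $\vartheta:=(\vartheta_a+\vartheta_b)/2\le\pi/2$. Take
$$h(z)=(r^2-|z|^2)\cos\vartheta+2\operatorname{Im}(\omega\bar z)\sin\vartheta .$$
Then $\alpha\ge0$, $\Delta=r^2$, $h(\pm\omega)=0$, and $h(t)=|v_t|\cos((\vartheta_a-\vartheta_b)/2)>0$ for $t\in\{a,b\}$. Therefore
$$2h(a)h(b)=|v_a\bar v_b|+\operatorname{Re}(v_a\bar v_b).$$
From $(\omega\mp a)(\omega\pm b)=(b-a)\omega(\sigma\pm1)$, we get $v_a\bar v_b=(b-a)^2r^2(\sigma+1)(\bar\sigma-1)$. Thus
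$$\sinh^2g(h)=\frac{|\sigma^2-1|+|\sigma|^2-1}{2}=\Big(\frac{|\sigma-1|+|\sigma+1|}2\Big)^2-1=\sinh^2g .$$

For the ellipse, take $\delta=1$ and $\varphi=0$. Then $\det(K(\zeta)-\omega\Sigma)=ab-\omega^2+(b-a)\omega\chi$, which vanishes for $\chi=\sigma$. ∎

## 4. Connection with the wGKL and conjugate gradient methods.

We keep the assumptions of Theorem 3.4 and put $\kappa=b/a$. Consider $(\mathbf H-\omega I)u=(y_1;0)$. After $k$ iterations of wGKL started with $y_1$, the upper half of any vector in the computed subspace lies in the Krylov subspace $\mathcal K_{k+1}(MK,y_1)$; see [18, (2.6)]. These iterations use $k$ products with each of $K$ and $M$, apart from initialization, as do $k$ steps of Algorithm 2.

**PROPOSITION 4.1.** *A method whose $k$th approximation has its upper half in $\mathcal K_{k+1}(MK,y_1)$ has worst-case relative error at least $c\,e^{-kg_0}$, where $c>0$ is independent of $k$ and $g_0=G_{[a^2,b^2]}(\omega^2)$.*

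*Proof.* Let $T$ be the tridiagonal Toeplitz matrix of order $n$ with diagonal entries $(a^2+b^2)/2$ and off-diagonal entries $(b^2-a^2)/4$. Take $K=M=T^{1/2}$ and $y_1=e_1$. Then $(T-\omega^2I)y=\omega e_1$ and $\|x\|\le b\|y\|/r$. As $n\to\infty$, the vector $y$ tends to a geometric sequence whose ratio has modulus $e^{-g_0}$. Its approximation is supported on the first $k+1$ coordinates. ∎

The form in Case 2 gives a separating pair for every $r$. Together with the inequality $\cosh g_0\ge1+g_0^2/2$, this yields
$$\sinh g_*\ge\frac{2\sqrt\kappa\,\sin\theta}{\kappa-1},\qquad g_0\le2\sqrt{\frac{|(\omega/a)^2-1|}{\kappa^2-1}} .$$
For fixed nonreal $\omega/a$ and large $\kappa$, the worst-case rate of wGKL is thus $O(\kappa^{-1})$, while the optimal rate is at least of order $\kappa^{-1/2}$.

At the other end of the spectrum, fix a nonreal $\omega/b$ and let $\kappa\to\infty$. Both $g_*$ and $g_0/2$ tend to $G_{[-b,b]}(\omega)$. The number $g_0/2$ is the classical rate per product of polynomial methods in $\mathbf H$ [6]. So at high frequencies nothing is gained asymptotically by leaving the Krylov subspace.

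**REMARK 4.2.** For purely imaginary $\omega$ with $0<|\omega|\le\sqrt{ab}$, formula (3.6) becomes
$$q_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
This is exactly the CG factor of $K$ or $M$ alone, although the eigenvalues of $KM$ may spread over a ratio of $\kappa^2$. The parameters of Algorithm 2 are then $\lambda=\sqrt{ab}$, $\mu=2\sqrt{ab}$, and $\nu=1$.

**REMARK 4.3.** An algorithm that makes $k$ individual products with $K$ or $M$, in any adaptively chosen order, is an algorithm with $k$ steps of the full schedule. Algorithm 2 makes two products per step. The best rate per individual product therefore lies between $g_*/2$ and $g_*$.

## 5. Conclusions.

For a linear pencil that is nonsingular on a compact matrix convex class, and for any periodic schedule of block products, the optimal asymptotic convergence factor is the largest decay factor of a periodic banded instance. Adaptivity and randomization cannot improve it, and linear multistep iterations come arbitrarily close to it. For the linear response equation with the full schedule, a recurrence with four stored vectors suffices. With equal spectral bounds and a nonreal frequency, it attains the explicit rate (3.6).

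Some questions remain. The recurrence length in Theorem 2.3(b) may grow as $q$ approaches $q_*$. For the alternating schedule, the theorem characterizes the optimal factor of block methods, but we have no closed form for it, and we have not removed the factor two in Remark 4.3. Finally, Algorithm 2 needs spectral bounds and treats one frequency at a time. It would be useful to have a version that adapts its own parameters, as CG does for one matrix.
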